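# A SMALL-GAIN THEOREM FOR RANDOMLY SAMPLED FEEDBACK SYSTEMS WITH OSGOOD GROWTH, AND THE LIMITS OF DETERMINISTIC SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single randomized sample-and-hold device, which uses no model of the system, is shown to preserve global boundedness and asymptotic gains in nonlinear small-gain loops. There are two main assumptions. The controlled subsystem has a Lyapunov function that certifies Input-to-State Stability (ISS) with respect to actuator errors. While the held input is wrong, this function grows at a rate that is polynomial in the input and satisfies Osgood's condition. Then, almost surely, the asymptotic bound of the continuous-time loop holds up to a prescribed tolerance, and the sampling period settles at a positive value that depends on the solution. Exact convergence at a positive sampling rate is obtained in the absence of external inputs, under an additional local linear estimate.

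Randomization cannot be avoided: there is a planar quadratic system with a bounded disturbance, covered by the theorem, for which every deterministic output feedback with positive sampling rate fails. Osgood's condition cannot be relaxed, even for forward complete systems. As an application, we determine exactly which loop gains allow practical regulation in the partial state sampled-data problem of Karafyllis and Jiang, both with and without randomization.

**Keywords:** Small-Gain Theorem, Sampled-Data Control, Input-to-State Stability, Random Sampling.

## 1. Introduction

The nonlinear small-gain theorem of Jiang, Teel and Praly [8], built on Sontag's notion of ISS [18], permits global feedback design when part of the state is not measured and is known only through a gain function (see the survey [7]). Karafyllis and Jiang [9] extended the theorem to systems with the "weak semigroup property", in order to cover sampled-data loops. Their application is global stabilization by partial state feedback with zero order hold and positive sampling rate. It requires a linear bound on the loop gain, although no such bound is needed in continuous time. This raises a basic question: how much of the global nonlinear theory survives when the controller sees only samples, taken at a finite rate?

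Fast periodic sampling of a nonlinear feedback gives, in general, semiglobal and practical results [11]. Global results rely on Lipschitz bounds, linear gain bounds or reachability conditions that are verified on a model [9,10,14,15,21]. Event-triggered control handles strongly nonlinear loops but monitors its signals continuously [13,16,19], while self-triggered control predicts them from a model and the state [2]. The sampled-data funnel controller of [12] computes its period from known bounds on the system. Closest to the present work are [5,6], where the sampling period is adapted on line for linear systems. In particular, Ilchmann, Ke and Logemann [5] implement a given stabilizing linear feedback without knowing an admissible period.

A new obstacle appears for nonlinear systems. When the unmeasured state is large, the output can make an excursion, feed that state, and return before the next reading. The controller then sees nothing. We show that this obstacle defeats all deterministic controllers with positive sampling rate, and that it can be overcome by reading at random times. The main results are the following.

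∗ **A small-gain theorem under random sampling** (Theorem 3.1 and Corollary 3.3). One model-free sampler implements globally, with probability one and at a positive sampling rate, every small-gain design that tolerates actuator errors and satisfies an Osgood growth condition and a mild regularity condition. The gains and the feedback law may be nonlinear. No semigroup property, relative degree or minimum phase property is assumed, and different channels may sample independently.

∗ **The necessity of randomization** (Theorem 4.2). A planar quadratic system with a bounded disturbance is globally exponentially stabilized by linear output feedback, and the sampler drives it to zero almost surely. No deterministic controller with a finite average sampling rate even keeps all its solutions bounded.

∗ **Exact solvability conditions** (Theorem 4.3). For the systems of [9, Section 4] with loop gain $\gamma$ and no external input, practical regulation at a positive sampling rate is possible by a deterministic controller if and only if $\gamma(s)=O(s)$ as $s\to\infty$. It is possible by a randomized controller if and only if $\int_1^\infty ds/(s+\gamma(s))=\infty$.

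Here the positive lower bound on the sampling intervals may depend on the solution, whereas in [9] one sampling period serves all solutions. The impossibility results hold for this weaker requirement.

Several ingredients have precedents. Random sampling against aliasing goes back to Shapiro and Silverman [17]; in control it has mostly been studied as a perturbation (see [20]). Bounding the growth of a Lyapunov function during outages is familiar from work on denial of service [4]. Our growing saturation levels resemble the expanding truncations of stochastic approximation [3].

The sampler and its two basic properties are presented in Section 2. Section 3 contains the small-gain theorem and its proof. Section 4 treats partial state feedback, and Section 5 concludes. The lemmas are proved in the Appendix.

**Notations**

∗ $\mathcal N$ is the class of continuous non-decreasing functions $\gamma:\Re^+\to\Re^+$ with $\gamma(0)=0$. The classes $K_\infty$ and $KL$ are the usual ones.

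∗ $|\cdot|$ is the Euclidean norm. For a signal divided into channels it is the largest Euclidean norm of a channel. We write $\|u\|$ for the supremum norm of an input, and $\mathrm{sat}_L$ for the projection onto the closed ball of radius $L$ centered at zero.

∗ A *weight* is a positive, non-decreasing, concave $C^1$ function $\delta$ on $\Re^+$. Its *tolerance* is $\psi:=1/\delta$, and $\psi_\infty:=\lim_{t\to\infty}\psi(t)$. Examples are $\psi\equiv\varepsilon$ and $\psi(t)=\varepsilon/\log(3+t)$. A weight grows at most linearly. The ratio $\delta(t+\eta)/\delta(t)$ tends to $1$ as $t\to\infty$ for fixed $\eta$, and as $\eta\to0^+$ uniformly in $t$.

## 2. Random Sampling in a System-Theoretic Framework

We describe a feedback loop that has been cut at its actuators. The system receives a control $v$ and returns the value $p$ that the continuous-time feedback would have applied.

**Definition 2.1:** *A **system with $m$ channels** assigns a solution to every initial state $x_0$ in a normed space, every bounded external input $u\in M_U$, every disturbance $d\in M_D$, and every right-continuous piecewise constant control $v=(v_1,\dots,v_m)$, $v_i:\Re^+\to\Re^{n_i}$. The solution consists of a maximal existence time $t_{\max}\in(0,\infty]$ and the following signals on $[0,t_{\max})$: a continuous **command** $p=(p_1,\dots,p_m)$ with $p_i(t)\in\Re^{n_i}$, a function $V_1\ge0$, and a locally absolutely continuous function $V_2\ge0$. For fixed $(x_0,u,d)$ we require:*

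1) ***Causality:*** *controls that agree on $[0,t)$ give the same value of $\min\{t,t_{\max}\}$ and the same signals before that time.*

2) ***Measurability:*** *for controls with finitely many jumps, $t_{\max}$ and the signals are Borel functions of time, of the jump times and of the control values.*

The *actuator error* is $e:=v-p$. In applications, $p$ is a function of the measured output, $V_2$ is a Lyapunov function of the controlled subsystem, and $V_1$ is the size of the signal returned by an unmeasured subsystem.

**Definition 2.2 (The sampler):** *Fix a channel $i$, a weight $\delta$ and an initial period $h>0$. Let $U_0,U_1,\dots$ be independent and uniformly distributed on $[0,1)$. Time is divided into cells $I_k=[\tau_k,\tau_{k+1})$, where*

$$\tau_0=0,\qquad \tau_{k+1}=\tau_k+r_k,\qquad r_k=2^{-J_k}h .$$

*The integer $J_k$ is the **stage** of the cell. On $I_0$ and $I_1$ the stage is $0$ and $v_i=0$. The sampler follows three rules.*

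1) ***Reading.*** *With $T_{-1}=-\infty$, the command is read once in each cell, at*

$$T_k=\max\{\tau_k+U_kr_k,\;T_{k-1}+r_k/2\}\in I_k. \tag{2.1}$$

*The reading is $Y_k=p_i(T_k)+\nu_i(T_k,p_i(T_k))$. Here $\nu_i$ is any Borel function with $|\nu_i(t,\cdot)|\le\psi(t)/4$, representing noise or rounding.*

2) ***Test.*** *Cell $k$ raises an **alarm** if $|Y_k-v_i(T_k)|>\frac34\psi(T_k)$.*

3) ***Update.*** *For $k\ge2$, set $J_k=J_{k-1}+1$ if cell $k-2$ raised an alarm, and $J_k=J_{k-1}$ otherwise. Apply*

$$v_i(t)=\mathrm{sat}_{J_k+1}(Y_{k-2}),\qquad t\in I_k. \tag{2.2}$$

The second term in (2.1) keeps readings apart, and so creates a blind interval after each reading. The delay in (2.2) prevents the system from locating that interval until it has passed. The saturation ensures that large inputs are held only on short cells.

**Definition 2.3:** *The **closed loop** has one sampler on each channel, with a common weight, initial periods $h_1,\dots,h_m$ and independent random numbers. Its solution is constructed from one update to the next. It is defined on $[0,t_\infty)$, where $t_\infty$ is the first time at which the solution ceases to exist or the updates of some channel accumulate. A realization has **positive sampling rate** if $t_\infty=\infty$ and every channel raises finitely many alarms.*

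In the latter case each channel is eventually updated with a constant period, and any two of its readings are separated by at least half that period. By convention, cells with $T_k\ge t_\infty$ raise no alarm.

We say that channel $i$ is *in fault* at time $t$ if $|e_i(t)|>\psi(t)$. For a given $q\ge0$, put

$$\varphi(t):=\sum_{i\text{ in fault at }t}(1+|v_i(t)|)^q,\qquad \Theta:=\int_0^{t_\infty}\varphi(t)\,dt. \tag{2.3}$$

The total time during which some channel is in fault is at most $\Theta$. The first property of the sampler requires no stability assumption.

**Lemma 2.4:** *For every system and every $(x_0,u,d)$,*

$$\mathbb E\,\Theta\le C_q(h_1+\dots+h_m),\qquad C_q:=4\sum_{j=0}^\infty2^{-j}(j+2)^q. \tag{2.4}$$

Since $C_0=8$, the expected total duration of faults is at most $8\sum h_i$, whatever the system. The second property concerns individual realizations and says when refinement stops.

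**Lemma 2.5:** *Consider a realization in which $p$ is bounded and uniformly continuous on $[0,t_\infty)$.*

*(a) If $\delta$ is bounded on $[0,t_\infty)$, then every channel raises finitely many alarms.*

*(b) If $t_\infty=\infty$, $\Theta<\infty$ and $\psi_\infty=0$, then $e(t)\to0$. If, in addition, $p$ is locally Lipschitz and for some $L>0$*

$$\delta(t)|\dot p(t)|\le L\Big(1+\sup_{0\le s\le t}\delta(s)|e(s)|\Big)\quad\text{for almost all }t, \tag{2.5}$$

*then every channel raises finitely many alarms.*

## 3. A Small-Gain Theorem for Randomly Sampled Systems

We can now state the main theorem. Its hypotheses concern all solutions of Definition 2.1 and involve no probability.

**Theorem 3.1:** *Let a system with $m$ channels, a weight $\delta$ and a number $q\ge0$ satisfy the following hypotheses.*

**(H1)** *There exist $b,\gamma_1,\gamma_1^u\in\mathcal N$ such that $V_2(0)\le b(\|x_0\|)$ and*

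$$V_1(t)\le\max\Big\{b(\|x_0\|),\ \gamma_1\big(\sup_{[0,t]}V_2\big),\ \gamma_1^u(\|u\|)\Big\}. \tag{3.1}$$

*Moreover, for all $R,T,\eta>0$ there exists $T'\ge T$ such that, if $t\ge T'$ and $\max\{\|x_0\|,\|u\|,\sup_{[0,t]}V_2\}\le R$, then*

$$V_1(t)\le\max\Big\{\eta,\ \gamma_1\big(\sup_{[T,t]}V_2\big),\ \gamma_1^u(\|u\|)\Big\}. \tag{3.2}$$

**(H2)** *There exist $\gamma_2,\gamma_2^u,\chi\in\mathcal N$ and a continuous positive definite function $\alpha$ such that, for almost all $t$,*

$$V_2\ge\max\{\gamma_2(V_1),\gamma_2^u(\|u\|),\chi(|e|)\}\ \Longrightarrow\ \dot V_2\le-\alpha(V_2). \tag{3.3}$$

**(H3)** *$\gamma_2(\gamma_1(s))<s$ for all $s>0$.*

**(H4)** *There exists a positive, continuous, non-decreasing function $W$ such that, for almost all $t$ at which some channel is in fault,*

$$\dot V_2\le W\big(\max\{V_2,\gamma_2(V_1),\gamma_2^u(\|u\|)\}\big)\,\varphi(t), \tag{3.4}$$

*and Osgood's condition holds:*

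$$\Phi(s):=\int_0^s\frac{dr}{W(r)}\to\infty\quad\text{as }s\to\infty. \tag{3.5}$$

**(H5)** *If $t_{\max}<\infty$, then $V_2$ is unbounded. For every $R>0$ there exist $R'>0$ and $\omega\in\mathcal N$ with the following property. If $\max\{\|x_0\|,\|u\|,\sup_{[0,t]}V_2\}\le R$, then $|p|\le R'$ on $[0,t]$. If also $|v|\le R$ on $[0,t]$, then $\omega$ is a modulus of continuity for $p$ on $[0,t]$.*

*Let $h_1,\dots,h_m>0$ be arbitrary. Put $\gamma^u:=\max\{\gamma_2\circ\gamma_1^u,\gamma_2^u\}$ and*

$$\lambda:=\max\{\gamma^u(\|u\|),\chi(\psi_\infty)\},\qquad c:=\max\{b(\|x_0\|),\gamma_2(b(\|x_0\|)),\gamma^u(\|u\|),\chi(\psi(0))\}.$$

*Then, for every $(x_0,u,d)$, the closed loop has the following properties almost surely.*

*(a) $t_\infty=\infty$, and $\Phi(V_2(t))\le\Phi(c)+\Theta<\infty$ for all $t\ge0$. The random variable $\Theta$ satisfies (2.4).*

*(b) $\limsup_{t\to\infty}V_2(t)\le\lambda$ and $\limsup_{t\to\infty}V_1(t)\le\max\{\gamma_1(\lambda),\gamma_1^u(\|u\|)\}$. More precisely, for all $R,T,\eta>0$ there is a deterministic $T^*\ge T$, independent of $(x_0,u,d)$, such that $\max\{\|x_0\|,\|u\|,\Theta\}\le R$ implies*

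$$\Phi(V_2(t))\le\Phi(\lambda)+\eta+\int_T^t\varphi(s)\,ds,\qquad t\ge T^*. \tag{3.6}$$

*(c) If $\psi_\infty>0$, the sampling rate is positive.*

*(d) If $\psi_\infty=0$ and $u=0$, then $V_1(t)\to0$ and $V_2(t)\to0$. In this case the sampling rate is positive provided that the following hypothesis also holds.*

**(H6)** *For every solution on $\Re^+$ with $u=0$, $V_2(t)\to0$ and $e(t)\to0$, the command is locally Lipschitz and satisfies (2.5), with a constant $L$ that may depend on the solution.*

**Remark 3.2:**

(a) Hypothesis (H1) covers the subsystems of [9], including those with unbounded internal state. Suppose that $V_1$ is the output norm of a robustly forward complete system with state $z$ and the weak semigroup property, driven by $u$ and by a signal of norm at most $V_2$. Suppose also that, for some $\sigma\in KL$ and continuous $\beta>0$, its solutions from any initial time $t_0$ satisfy

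$$V_1(t)\le\max\Big\{\sigma(\beta(t_0)\|z(t_0)\|,t-t_0),\ \gamma_1\big(\sup_{[t_0,t]}V_2\big),\ \gamma_1^u(\|u\|)\Big\}.$$

Taking $t_0=0$ gives (3.1). As in [9], the weak semigroup property provides a restart time $t_0\in[T,T+r]$ with $r$ fixed, and robust forward completeness bounds $\|z(t_0)\|$ in terms of $R$ and $T$. This gives (3.2).

(b) For $m=1$, inequality (3.4) follows from the same inequality with $\varphi$ replaced by $(1+|v|)^q$. That is a condition on the open-loop system, so it places no restriction on the growth of the feedback. It resembles the Lyapunov characterization of forward completeness [1], but it must hold for the function that appears in (H2).

(c) Suppose that all hypotheses except (3.5) hold. Step 1 below still bounds $V_2$ on the event $\Theta<\int_c^\infty ds/W(s)$, and for a single realization the later steps use (3.5) only through this bound. By Markov's inequality, global existence, the asymptotic bounds, (c) and (d) then hold with probability at least $1-C_q\sum h_i\big/\int_c^\infty ds/W(s)$.

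(d) The exceptional null set may depend on $(x_0,u,d)$. This is unavoidable by Theorem 4.2, because fixing the random numbers produces a deterministic controller.

For ordinary differential equations the theorem takes a simple form. Consider

$$\dot x=f(x,v,d),\qquad p=\kappa(x),\qquad x\in\Re^n,\quad d(t)\in D, \tag{3.7}$$

with one channel and measurable disturbances. Here $D$ is compact, $\kappa$ is continuous, and $f$ is continuous and locally Lipschitz in $(x,v)$, uniformly in $d$. Only $\kappa(x)$ is read, so output feedback is included.

**Corollary 3.3:** *Let $V$ be $C^1$, positive definite and radially unbounded. Suppose that, for all $x,v,e$ and $d\in D$,*

$$V(x)\ge\chi(|e|)\ \Longrightarrow\ \nabla V(x)f(x,\kappa(x)+e,d)\le-\alpha(V(x)), \tag{3.8}$$

$$\nabla V(x)f(x,v,d)\le W(V(x))(1+|v|)^q, \tag{3.9}$$

*with $\chi,\alpha,W,q$ as in Theorem 3.1, including (3.5).*

*(a) Let $\psi\equiv\varepsilon$ and $h>0$. For every initial state and disturbance, almost surely the solution is bounded, $\limsup_{t\to\infty}V(x(t))\le\chi(\varepsilon)$, and the sampling rate is positive.*

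*(b) Suppose also that $\kappa$ is locally Lipschitz and that the origin of $\dot x=f(x,\kappa(x),d)$ is locally exponentially stable, uniformly in $d$. Let $\psi_\infty=0$ and $h>0$. For every initial state and disturbance, almost surely $x(t)\to0$ and the sampling rate is positive.*

*(c) If, in addition to the assumptions of (b), $\kappa(0)=0$, the readings are exact and $h$ is sufficiently small, then the origin is Lyapunov stable, uniformly over disturbances and realizations.*

**Proof of Theorem 3.1:** We argue in four steps.

<u>Step 1:</u> We bound $V_2$ in terms of $\Theta$.

<u>Step 2:</u> We show that $t_\infty=\infty$ and prove (c).

<u>Step 3:</u> We prove (b).

<u>Step 4:</u> We prove (d).

By Lemma 2.4, $\Theta<\infty$ almost surely, and we consider only such realizations. On each compact subinterval of $[0,t_\infty)$ the closed-loop solution is a solution in the sense of Definition 2.1, so the hypotheses apply to it.

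<u>Step 1:</u> Put $M(t):=\max\{c,\sup_{[0,t]}V_2\}$. By (3.1) and (H3),

$$\max\{\gamma_2(V_1(t)),\gamma_2^u(\|u\|),\chi(\psi(t))\}\le M(t). \tag{3.10}$$

The function $M$ is locally absolutely continuous. At almost every $t$ with $\dot M(t)>0$ we have $V_2(t)=M(t)$ and $\dot V_2(t)=\dot M(t)$. Some channel is then in fault, since otherwise (3.3) and (3.10) would give $\dot V_2(t)\le0$. Hence (3.4) yields $\dot M\le W(M)\varphi$ almost everywhere, and

$$\Phi(M(t))\le\Phi(c)+\Theta,\qquad t\in[0,t_\infty). \tag{3.11}$$

By (3.5), $V_2$ is bounded.

<u>Step 2:</u> By (H5), $p$ is bounded on $[0,t_\infty)$. By (2.2), $|v|\le\sup|p|+\psi(0)$. A second use of (H5) shows that $p$ is uniformly continuous there.

Suppose that $t_\infty<\infty$. By Lemma 2.5(a) there are finitely many alarms, so the updates do not accumulate. Thus $t_\infty$ is the maximal existence time for a piecewise constant control. This contradicts (H5), because $V_2$ is bounded. Assertion (a) follows, and (c) is now a consequence of Lemma 2.5(a).

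<u>Step 3:</u> Fix $R,T,\eta>0$ and consider all realizations with $\max\{\|x_0\|,\|u\|,\Theta\}\le R$. By (3.11) they satisfy $V_2\le S$, where $S\ge R$ depends only on $R$. By (H3) and compactness, there exist $\Delta\in(0,\eta/2]$ and $\alpha_0>0$ such that, for all $s\in[0,S]$,

$$\Phi(\gamma_2(\gamma_1(s)))\le\max\{\Phi(s)-\Delta,\ \eta/2\}, \tag{3.12}$$

$$\Phi(s)\ge\eta/2\ \Longrightarrow\ \alpha(s)\ge\alpha_0W(s). \tag{3.13}$$

We subtract the accumulated effect of the faults by defining

$$Q(t):=\Phi(V_2(t))-\int_T^t\varphi(s)\,ds,\qquad t\ge T.$$

**Claim:** *For every $t_1\ge T$ there exists $t_2\ge t_1$, depending only on $R,\eta,t_1$, with the following property. If $\ell\ge\Phi(\lambda)+\eta$ and $Q\le\ell$ on $[t_1,\infty)$, then $Q\le\ell-\Delta$ on $[t_2,\infty)$.*

To prove the Claim, choose $\eta'>0$ with $\Phi(\gamma_2(\eta'))\le\eta/2$. Let $T'$ be given by (H1) for $(S,t_1,\eta')$. Increase it so that $\Phi(\chi(\psi(t)))\le\Phi(\chi(\psi_\infty))+\eta/2$ for $t\ge T'$.

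The assumption on $Q$ gives $\Phi(\sup_{[t_1,t]}V_2)\le\ell+\int_T^t\varphi$. Also $\ell-\Delta\ge\Phi(\lambda)+\eta/2$. Therefore (3.2) and (3.12) imply, for $t\ge T'$,

$$\Phi\big(\max\{\gamma_2(V_1(t)),\gamma_2^u(\|u\|),\chi(\psi(t))\}\big)\le\ell-\Delta+\int_T^t\varphi(s)\,ds. \tag{3.14}$$

Consider the times $t\ge T'$ with $Q(t)>\ell-\Delta$. At these times $V_2(t)$ exceeds the maximum in (3.14), and $\Phi(V_2(t))\ge\eta/2$. For almost all of them, one of two cases occurs:

∗ No channel is in fault. Then (3.3) and (3.13) give $\dot Q\le-\alpha_0$.

∗ Some channel is in fault. Then (3.4) gives $\dot V_2\le W(V_2)\varphi$, so $\dot Q\le0$.

The second case occupies a total time of at most $R$. Hence $Q$ is at most $\ell-\Delta$ at some time in $[T',t_2]$, where $t_2:=T'+R+\Delta/\alpha_0$, and it cannot rise above that level afterwards. The Claim is proved.

Start with $t_1=T$ and $\ell=\Phi(S)$. After at most $1+\Phi(S)/\Delta$ applications of the Claim, the level is below $\Phi(\lambda)+\eta$. This proves (3.6). Since $\int_T^\infty\varphi\to0$ as $T\to\infty$, we obtain $\limsup V_2\le\lambda$. The bound for $V_1$ follows from (3.2) and the continuity of $\gamma_1$.

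<u>Step 4:</u> Here $\lambda=0$, so $V_1$ and $V_2$ tend to zero. By Step 2 and the first part of Lemma 2.5(b), $e(t)\to0$. Hypothesis (H6) then gives (2.5), and the second part of Lemma 2.5(b) shows that the sampling rate is positive. ◁

**Proof of Corollary 3.3:** Take $V_1=0$, $V_2=V(x)$ and $u=0$, with $\gamma_1,\gamma_2,\gamma_1^u,\gamma_2^u$ identically zero. Hypotheses (H1)–(H4) are immediate. Hypothesis (H5) holds because $V$ is radially unbounded, $f$ is bounded on bounded sets, and $\kappa$ is uniformly continuous on bounded sets. This proves (a).

For (b) and (c), let $C$ denote a constant that may change from line to line. Compare the solution with that of $\dot x=f(x,\kappa(x),d)$ by Gronwall's inequality. Local exponential stability gives $\tau>0$ such that, while $x$ and $e$ are sufficiently small,

$$|x(t+\tau)|\le\tfrac12|x(t)|+C\sup_{[t,t+\tau]}|e|,\qquad |x(t+s)|\le C|x(t)|+C\sup_{[t,t+s]}|e|\quad(0\le s\le\tau). \tag{3.15}$$

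Suppose that $x(t)\to0$ and $e(t)\to0$. For large $t$, (3.15) applies and $\delta(t+\tau)\le\frac32\delta(t)$. Multiplying the first inequality by $\delta(t+\tau)$ and iterating, we get $\delta(t)|x(t)|\le C(1+\sup_{[0,t]}\delta|e|)$. Since $f(0,\kappa(0),d)=0$, we also have $|\dot p|\le C(|x|+|e|)$. Thus (H6) holds, and (b) follows.

For (c), let $h\le1$ and $X(t):=\sup_{[0,t]}|x|$. While $X$ is small the saturation is inactive. Then $v(t)=0$ for $t<2h$, and afterwards $v(t)=\kappa(x(t'))$ for some $t'\in[t-3h,t]$. Hence $|\dot x|\le CX$, which gives $|e|\le C|x_0|$ on $[0,2h)$ and $|e(t)|\le ChX(t)$ afterwards. By (3.15), $X(t)\le C|x_0|+ChX(t)$, where $C$ is independent of $h$, of $d$ and of the realization. For $Ch\le1/2$ and small $|x_0|$, continuity gives $X(t)\le2C|x_0|$ for all $t$. ◁

**Example 3.4 (Energy-preserving nonlinearities):** Consider

$$\dot x=Ax+\Gamma(x,d)+Bv,\qquad y=Cx,\qquad x'\Gamma(x,d)=0,$$

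where $\Gamma$ is continuous, locally Lipschitz in $x$ uniformly in $d$, and of arbitrary growth. Gyroscopic and convective terms have this form. Suppose that $x'(A+BKC)x\le-\mu|x|^2$ for some matrix $K$ and some $\mu>0$.

Take $V=|x|^2$ and $p=Ky$. Condition (3.8) holds with $\alpha(s)=\mu s$ and $\chi(s)=(2|B|s/\mu)^2$. Condition (3.9) holds with $q=1$ and $W$ a multiple of $1+s$. The continuous-time loop is globally exponentially stable. Thus all parts of Corollary 3.3 apply, and no global bound on $\Gamma$ is needed. ◁

## 4. Application to Partial State Sampled-Data Control

We now compare the sampler with all other ways of using samples. The competing controllers may know the model, have unlimited memory and use arbitrary hold functions.

**Definition 4.1:** *A **sampled-data controller** reads the measured output at times $0=T_0<T_1<\cdots$. After the reading at $T_i$, it selects $T_{i+1}$ and a bounded measurable control on $[T_i,T_{i+1})$, as measurable functions of the readings so far and of a random seed. It is **deterministic** if it uses no seed. A run has **positive sampling rate** if $\inf_i(T_{i+1}-T_i)>0$.*

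An output feedback followed by one sampler of Definition 2.2 is such a controller, once an unused reading at time $0$ is added.

Consider first the planar system

$$\dot y=v+d\,z^2,\qquad \dot z=3y-z-d\,yz,\qquad |d(t)|\le1, \tag{4.1}$$

in which only $y$ is measured. The feedback $v=-6y$ gives

$$\tfrac12\tfrac{d}{dt}(y^2+z^2)=-6y^2+3yz-z^2\le-\tfrac12(y^2+z^2).$$

**Theorem 4.2:**

*(a) Apply the sampler to (4.1) with $p=-6y$, any $h>0$ and any unbounded weight. For every initial state and measurable disturbance, almost surely $(y(t),z(t))\to0$ and the sampling rate is positive.*

*(b) For every deterministic sampled-data controller there exist an initial state and a measurable disturbance for which either the solution of (4.1) is unbounded, or the number of readings in $[0,t]$ is not bounded by any multiple of $1+t$.*

**Proof:** Part (a) is a case of Example 3.4.

For (b), run the controller from the zero state with $d=0$. Denote the control, the output and the set of reading times by $v^0$, $y^0$ and $\pi$. We may assume that $y^0$ is bounded and that, for some $N\ge1$, each interval $[0,t]$ contains at most $N(1+t)$ points of $\pi$. Otherwise there is nothing to prove. Define

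$$\vartheta(t):=\vartheta_0\min\{1,\ 8N\operatorname{dist}(t,\pi)\},\qquad \vartheta_0:=\arctan 1,\qquad H(\vartheta):=\cos\vartheta\,(3\sin\vartheta-\cos\vartheta).$$

The function $\vartheta$ is Lipschitz and vanishes on $\pi$. In $[0,t]$ it differs from $\vartheta_0$ on a set of measure at most $(t+2)/4$. Since $H(\vartheta_0)=1$ and $H\ge-1$ on $[0,\vartheta_0]$,

$$\int_0^tH(\vartheta(s))\,ds\ge\frac t2-1. \tag{4.2}$$

We seek a solution with control $v^0$ of the form

$$y=y^0+\rho\sin\vartheta,\qquad z=\rho\cos\vartheta,\qquad d=\frac{\dot\rho\sin\vartheta+\rho\dot\vartheta\cos\vartheta}{z^2}. \tag{4.3}$$

The first equation of (4.1) then holds. After multiplication by $z$, the second becomes

$$(\rho+y^0\sin\vartheta)\,\dot\rho=\rho^2H(\vartheta)+\rho\,y^0(3-\dot\vartheta)\cos\vartheta. \tag{4.4}$$

Because $y^0$ and $\dot\vartheta$ are bounded, (4.4) gives $\dot\rho/\rho=H(\vartheta)+O(1/\rho)$, and (4.3) gives $d=O(1/\rho)$, uniformly in $t$. Choose $\rho_*>2\sup|y^0|$ such that $\rho\ge\rho_*$ implies $|\dot\rho/\rho-H(\vartheta)|\le1/4$ and $|d|\le1$. By (4.2), the solution of (4.4) with $\rho(0)=3\rho_*$ exists for all $t\ge0$ and satisfies

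$$\rho(t)\ge3\rho_*\exp(t/4-1)>\rho_*.$$

Thus (4.3) is an unbounded solution of (4.1) with an admissible disturbance. Since $y=y^0$ on $\pi$, induction over the readings shows that the controller again selects $\pi$ and $v^0$. So (4.3) is the closed-loop solution. ◁

The disturbance in this proof decays exponentially, and it can be made arbitrarily small by increasing $\rho(0)$.

We turn to the systems of [9, Section 4], without external input:

$$\dot z=f(t,d,z,x),\qquad \dot x=Ax+Bv+Bg(t,d,z),\qquad x\in\Re^n,\quad v\in\Re. \tag{4.5}$$

The pair $(A,B)$ is controllable, $d$ takes values in a compact set, and only $x$ is measured. The maps $f,g$ are continuous, locally Lipschitz in $(z,x)$ uniformly in $d$, and vanish at $(z,x)=0$.

Fix $(A,B)$ and $\gamma\in\mathcal N$. Let $\mathcal C(\gamma)$ be the class of systems (4.5) whose $z$-subsystem is uniformly ISS from $x$ and satisfies, for some $\sigma\in KL$ and all $t\ge t_0\ge0$,

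$$|g(t,d(t),z(t))|\le\max\Big\{\sigma(|z(t_0)|,t-t_0),\ \gamma\big(\sup_{[t_0,t]}|x|\big)\Big\}. \tag{4.6}$$

In the uniform case, assumptions (A1) and (A2) of [9, Section 4] give such an estimate, and assumption (A3) there imposes a linear bound on $\gamma$.

A controller *$\varepsilon$-regulates* $\mathcal C(\gamma)$ if, for every member of the class, every initial state at $t=0$ and every measurable disturbance, the following hold almost surely: the solution exists on $\Re^+$ and is bounded, $\limsup_{t\to\infty}|x(t)|\le\varepsilon$, and the sampling rate is positive. The controller may depend on $A$, $B$, $\gamma$ and $\varepsilon$.

**Theorem 4.3:** *Let $\varepsilon>0$.*

*(a) Some deterministic sampled-data controller $\varepsilon$-regulates $\mathcal C(\gamma)$ if and only if $\limsup_{s\to\infty}\gamma(s)/s<\infty$.*

*(b) Some randomized sampled-data controller $\varepsilon$-regulates $\mathcal C(\gamma)$ if and only if*

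$$\int_1^\infty\frac{ds}{s+\gamma(s)}=\infty. \tag{4.7}$$

*When the respective condition holds, zero order hold suffices. When it fails, one autonomous, forward complete member of $\mathcal C(\gamma)$ defeats every controller of the respective kind.*

The necessity proofs use short excursions that return the state exactly to its unperturbed value.

**Lemma 4.4:** *There exists $C_0\ge1$ such that, for every $\theta\in(0,1]$, the equation $\dot x=Ax+Bg$ has a smooth solution $(x_\theta,g_\theta)$ on $\Re$ that vanishes outside $(0,\theta)$ and satisfies $|g_\theta|\le C_0/\theta$ everywhere and $|x_\theta|\ge1$ on $[\theta/3,2\theta/3]$.*

**Proof of Theorem 4.3:**

<u>Step 1: Sufficiency in (a).</u> We use the Claim in [9, Section 4]. For every $R\ge1$ it provides a linear feedback with zero order hold, a constant period and a constant $M$ such that, for every sampling time $t_0$ and all $t\ge t_0$,

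$$|x(t)|\le M\exp(t_0-t)|x(t_0)|+R^{-1}\sup_{[t_0,t]}|g|. \tag{4.8}$$

Choose $R$ with $\gamma(s)\le Rs/2$ for $s\ge\varepsilon$. By (4.6) and (4.8), $X:=\sup_{[0,t]}|x|$ satisfies

$$X\le M|x(0)|+\sigma(|z(0)|,0)+\tfrac12\max\{\varepsilon,X\}.$$

Hence $x$ is bounded, and so is $z$. Applying (4.6) and (4.8) with large $t_0$ shows that $\ell:=\limsup|x(t)|$ satisfies $\ell\le\gamma(\ell)/R$. Therefore $\ell<\varepsilon$.

<u>Step 2: Sufficiency in (b).</u> We assign the gain in continuous time, in the manner of [8], and apply Theorem 3.1. Choose a row vector $K$ and a symmetric matrix $P\ge I$ with $x'P(A+BK)x\le-2x'Px$. Put

$$V:=\sqrt{x'Px},\qquad c_B:=\sqrt{B'PB},\qquad \bar\gamma(s):=s+\gamma(s).$$

Define the continuous feedback $\kappa$ by $\kappa(0)=0$ and

$$\kappa(x):=Kx-\bar\gamma(2V)\,\mathrm{sat}_1(w),\qquad w:=\frac{\bar\gamma(2V)\,B'Px}{V^2}\quad(x\ne0). \tag{4.9}$$

Take $p=\kappa(x)$, $V_1=|g|$, $V_2=V$, $\gamma_1=\gamma$, $\gamma_2=\frac12\bar\gamma^{-1}$ and $\chi(s)=2c_Bs$. Hypothesis (H1) follows from (4.6) and the ISS of the $z$-subsystem. Hypothesis (H3) holds because $\gamma_2(\gamma_1(s))\le s/2$.

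If $V>0$ and $V\ge\max\{\gamma_2(|g|),\chi(|e|)\}$, then $|g|\le\bar\gamma(2V)$ and

$$V\dot V\le-2V^2+V^2\big(|w|-w\,\mathrm{sat}_1(w)\big)+c_BV|e|\le\big(-2+\tfrac14+\tfrac12\big)V^2 .$$

Also $\dot V=0$ almost everywhere on $\{V=0\}$. So (H2) holds with $\alpha(s)=s$.

For any control, $\dot V\le c_AV+c_B(|g|+|v|)$ with a constant $c_A\ge0$. Thus (3.4) holds with $q=1$ and

$$W(s)=(c_A+c_B)(1+\bar\gamma(2s)), \tag{4.10}$$

and (4.7) gives (3.5). A bound on $V$ bounds $x$, $z$ and $g$, which yields (H5). Theorem 3.1 with $\psi\equiv\varepsilon/(2c_B)$ now gives $\varepsilon$-regulation.

<u>Step 3: A system that sustains hidden excursions.</u> Put $G(s):=\int_{s-1}^s\gamma(\max\{r,0\})\,dr$. This function is $C^1$ and non-decreasing, with $G\le\gamma$ and $G(s)\ge\gamma(s-1)$ for $s\ge1$. For $z\in\Re^2$, write $\underline z:=\min\{|z_1|,|z_2|\}$ and consider

$$\begin{aligned}\dot z_1&=-z_1+G(|z_1|)\max\{|x|-|z_1|,0\},\\ \dot z_2&=-z_2+2\underline z,\\ g&=\mathrm{sat}_{G(\underline z)}\big(d/(1-|d|)\big),\qquad d\in[-1,1],\end{aligned} \tag{4.11}$$

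where $g=\pm G(\underline z)$ for $d=\pm1$. These maps have the required regularity.

We have $|z_1(t)|\le\max\{\exp(t_0-t)|z_1(t_0)|,\sup_{[t_0,t]}|x|\}$. Moreover, $z_2$ is ISS from $z_1$, and $|g|\le\gamma(|z_1|)$. Thus (4.11) defines a member of $\mathcal C(\gamma)$. It is forward complete, because $|z_2(t)|\le|z_2(0)|\exp(t)$ bounds $g$, and hence $x$ and $z_1$, on bounded intervals.

Let numbers $s_k$ and $t_k$, $k\ge0$, satisfy $s_0\ge1$, $G(s_0)>0$ and

$$s_k\le s_{k+1}\le2s_k,\qquad [t_k,t_k+\theta_k]\subset[k,k+1],\qquad\text{where }\theta_k:=\frac{40C_0s_k}{G(s_k)}. \tag{4.12}$$

Define

$$x^*(t):=\sum_k40s_k\,x_{\theta_k}(t-t_k),\qquad g^*(t):=\sum_k40s_k\,g_{\theta_k}(t-t_k),\qquad d^*:=\frac{g^*}{1+|g^*|}.$$

**Claim:** *Let $\dot x^0=Ax^0+Bv^0$, $x^0(0)=0$ and $\sup|x^0|\le s_0$. Then the solution of (4.5), (4.11) with control $v^0$, disturbance $d^*$ and initial state $x(0)=0$, $z(0)=(6s_0,s_0)$ satisfies $x=x^0+x^*$.*

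To prove this, let $z$ solve (4.11) with the input $x^0+x^*$. Since $|g^*|\le G(s_k)$ on $[k,k+1]$, it suffices to show that $\underline z\ge s_k$ there, for then $g=g^*$. We prove this together with the inequalities $z_1(k)\ge6s_k$ and $z_2(k)\ge s_k$, by induction on $k$.

Suppose that these two inequalities hold at time $k$. Since $\dot z_1\ge-z_1$, we have $z_1\ge2s_k$ on $[k,k+1]$. Hence $\dot z_2=z_2$ on this interval whenever $0\le z_2\le2s_k$. It follows that $\underline z\ge s_k$ there and that $z_2(k+1)\ge2s_k\ge s_{k+1}$.

If $z_1$ is at least $36s_k$ somewhere in $[k,k+1]$, then $z_1(k+1)\ge12s_k$. Otherwise $|x^0+x^*|-z_1\ge3s_k$ on the middle third of $[t_k,t_k+\theta_k]$, and variation of constants gives

$$z_1(k+1)\ge\tfrac13\cdot G(s_k)\cdot3s_k\cdot\tfrac{\theta_k}3=\tfrac{40}3C_0s_k^2\ge12s_k .$$

In both cases $z_1(k+1)\ge6s_{k+1}$, and the Claim is proved.

Now suppose that a controller $\varepsilon$-regulates this system. Its *nominal run* $(x^0,v^0)$ is the run with $d=0$ and $x(0)=0$. This run does not depend on $z(0)$, and almost surely it is bounded and has positive sampling rate.

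Take a seed for which $\sup|x^0|\le s_0$ and no nominal reading falls in any interval $(t_k,t_k+\theta_k)$. The solution in the Claim then produces the same readings as the nominal run, so it is the closed-loop solution for that seed. It satisfies

$$\max_{[k,k+1]}|x|\ge s_k\quad\text{for all }k. \tag{4.13}$$

<u>Step 4: Necessity in (a).</u> Suppose that $\limsup_{s\to\infty}\gamma(s)/s=\infty$, so that the same holds for $G$. Let the controller be deterministic. There is $\theta>0$ such that every interval $[k,k+1]$ contains an open interval of length $\theta$ free of nominal readings. Choose $s>\max\{1,\varepsilon,\sup|x^0|\}$ with $G(s)\ge40C_0s/\theta$. Take $s_k=s$ and place the excursions in the free intervals. Then (4.13) contradicts $\varepsilon$-regulation.

<u>Step 5: Necessity in (b).</u> Suppose that (4.7) fails. By monotonicity, $\sum_k2^k/(2^k+\gamma(2^k))<\infty$. In particular, $\gamma(2^k)\ge2^k$ for large $k$. Since $G(2^k)\ge\gamma(2^{k-1})$ for $k\ge1$, the sum $\sum_{k\ge k_0}2^k/G(2^k)$ tends to zero as $k_0\to\infty$.

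Choose $N\ge1$ such that, with probability at least $3/4$, the nominal run satisfies $\sup|x^0|\le N$ and has at most $N$ readings in every interval $[k,k+1]$. Call these seeds *regular*. Take $s_k=2^{k_0+k}$, with $k_0$ so large that $s_0\ge N$ and $\sum_k\theta_k\le1/(8N)$.

For the moment, draw each $t_k$ uniformly from $[k,k+\frac12]$, independently of the seed. A fixed time lies in $(t_k,t_k+\theta_k)$ with probability at most $2\theta_k$. For a regular seed, the probability that some nominal reading falls in some excursion is therefore at most $2N\sum_k\theta_k\le1/4$.

By Fubini's theorem there is a deterministic sequence $(t_k)$ such that, with probability at least $1/2$, the seed is regular and no nominal reading falls in an excursion. For the corresponding deterministic disturbance $d^*$, (4.13) shows that $x$ is unbounded with probability at least $1/2$. This is a contradiction. ◁

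**Remark 4.5:** Condition (3.5) is sharp. Let $W_0$ be positive, continuous and non-decreasing with $\int_0^\infty ds/W_0(s)<\infty$, and put $\gamma(s):=W_0(s/2)-W_0(0)$. Then (4.7) fails. Since $s/W_0(s)\to0$ as $s\to\infty$, the function (4.10) is bounded by a multiple of $W_0$. Thus the forward complete system (4.5), (4.11) with the feedback (4.9) satisfies (H1)–(H5), except for (3.5), with that multiple of $W_0$ as its growth function. By Step 5, no sampled-data controller guarantees almost surely both boundedness and a positive sampling rate for it.

## 5. Conclusions

Nonlinear small-gain designs that tolerate actuator errors can be implemented globally from samples, under an Osgood growth condition and a mild regularity condition. The implementation is the same for all such systems: read at random times, and halve the period whenever a reading disagrees with the held input. Faults then have finite total duration, and Osgood's condition converts this into boundedness. The guarantees hold almost surely, and the final sampling rate depends on the solution and may be high.

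Neither randomization nor the growth condition can be dropped in general. For practical regulation of the systems of [9, Section 4], deterministic sampling handles exactly the loop gains of at most linear growth, and random sampling handles exactly those that satisfy Osgood's condition.

## Appendix

**Proof of Lemma 2.4:** Fix a channel $i$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by its random numbers $U_0,\dots,U_k$ and by all random numbers of the other channels. For $k<0$, only the latter are included.

The stage and the control of channel $i$ on $I_0,\dots,I_k$ use only the readings and alarms of cells $0,\dots,k-2$. By causality and induction on $k$, the quantities $\tau_k$, $J_k$, $\min\{\tau_{k+1},t_\infty\}$ and the closed-loop solution before this last time are $\mathcal F_{k-2}$-measurable. Hence so is the fault set

$$E_k:=\{t\in I_k:\ t<t_\infty,\ |e_i(t)|>\psi(t)\}.$$

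Write $|E_k|$ for its Lebesgue measure.

If $k\ge1$ and $U_{k-1}\le1/2$, then (2.1) gives $T_{k-1}\le\tau_k-r_{k-1}/2$. Since $r_k\le r_{k-1}$, it follows that $T_k=\tau_k+U_kr_k$. For $k=0$ this identity always holds. Moreover, $T_k\in E_k$ forces an alarm, because the reading error is at most $\psi(T_k)/4$. The variables $U_{k-1}$ and $U_k$ are independent of each other and of $\mathcal F_{k-2}$. Therefore

$$\mathbb P(\text{cell }k\text{ raises an alarm}\mid\mathcal F_{k-2})\ge\frac{|E_k|}{2r_k}. \tag{A1}$$

An alarm in cell $k$ implies $J_{k+2}>J_k$. So at most two cells of any given stage raise an alarm. Multiply (A1) by the $\mathcal F_{k-2}$-measurable indicator of $\{J_k=j\}$, take expectations and sum over $k$. This gives

$$\mathbb E\sum_{k:\,J_k=j}|E_k|\le4\cdot2^{-j}h_i. \tag{A2}$$

In stage $j$ we have $1+|v_i|\le j+2$. Multiplying (A2) by $(j+2)^q$ and summing over $j$ and $i$ proves (2.4). ◁

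**Proof of Lemma 2.5:** Suppose that channel $i$ raises infinitely many alarms. Then $T_k<t_\infty$ for all $k$, $J_k\to\infty$ and $T_k-T_{k-2}\to0$. Since $p$ is bounded, the saturation is inactive for large $k$, so that $v_i=Y_{k-2}$ on $I_k$. Hence

$$|Y_k-v_i(T_k)|\le|p_i(T_k)-p_i(T_{k-2})|+\tfrac14\psi(T_k)+\tfrac14\psi(T_{k-2}).$$

Since $\psi(T_{k-2})/\psi(T_k)\to1$, infinitely many alarms require

$$\limsup_{k\to\infty}\ \delta(T_k)\,|p_i(T_k)-p_i(T_{k-2})|\ge\tfrac14. \tag{A3}$$

If $\delta$ is bounded on $[0,t_\infty)$, this contradicts uniform continuity. Part (a) follows.

For (b), fix $\eta>0$. We claim that, for each channel $i$ and all sufficiently large $t$, there exists $t'$ with

$$|t-t'|\le\eta,\qquad |v_i(t)-p_i(t')|\le\psi(t'). \tag{A4}$$

If the channel raises infinitely many alarms, take $t'=T_{k-2}$ for $t\in I_k$. Otherwise its cells eventually have a fixed length $r$, and the part of the cell of $t$ within distance $\eta$ of $t$ has measure at least $\min\{r,\eta\}$. The fault set has finite measure, so for large $t$ this part contains a time $t'$ at which the channel is not in fault. This proves (A4).

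Consequently,

$$|e_i(t)|\le\psi(t')+|p_i(t)-p_i(t')|. \tag{A5}$$

Since $\psi\to0$, $p$ is uniformly continuous and $\eta$ is arbitrary, we obtain $e(t)\to0$.

Now assume (2.5). Put $Z(t):=\sup_{[0,t]}\delta|e|$ and $\eta:=1/(4L)$. For large $t$, the weight varies by at most a factor $2$ on $[t-\eta,t+\eta]$. Then (A5) and (2.5) give

$$\delta(t)|e(t)|\le2+2\eta L\,(1+Z(t+\eta)).$$

Hence there is a constant $C$ such that $Z(t)\le C+\frac12Z(t+\eta)$ for all $t\ge0$. Iterating $l$ times yields $Z(t)\le2C+2^{-l}Z(t+l\eta)$. The function $Z$ grows at most linearly, because $e$ is bounded. Letting $l\to\infty$ gives $Z\le2C$.

By (2.5), $\delta|\dot p|$ is therefore essentially bounded. If a channel raised infinitely many alarms, the left side of (A3) would be zero. This contradiction completes the proof. ◁

**Proof of Lemma 4.4:** Let $a$ be the characteristic polynomial of $A$. By controllability there is an invertible matrix $S$ such that, for every smooth scalar function $\phi$, the pair

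$$x=S\big(\phi,\dot\phi,\dots,\phi^{(n-1)}\big)',\qquad g=a(d/dt)\,\phi$$

solves $\dot x=Ax+Bg$. Choose a smooth function $\phi_0$, compactly supported in $(0,1)$, with $\phi_0^{(n-1)}=|S^{-1}|$ on $[1/3,2/3]$. Take $\phi(t)=\theta^{n-1}\phi_0(t/\theta)$. On $[\theta/3,2\theta/3]$ we have $|x|\ge|\phi^{(n-1)}|/|S^{-1}|=1$. For $\theta\le1$, all derivatives of $\phi$ of order at most $n$ are bounded by a constant multiple of $1/\theta$, which gives the bound on $g$. ◁
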